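# Inverse-square avalanches and chaos in disordered excitatory networks with instantaneous depressing synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of deterministic excitatory leaky integrate-and-fire networks with synaptic depression and disordered in-degrees show a chaotic phase whose avalanches follow a power law with exponent close to 2. In the limit of instantaneous synapses, we prove that the exponent is exactly 2 in two regimes. At fixed size and generic disorder, the rescaled long-time histogram of almost every orbit converges at strong coupling to a law of order $s^{-2}$, valid up to a fixed fraction of the network size and followed by a bump. At any fixed positive synaptic strength, a network started from random potentials and depleted synapses converges, as its size diverges, to an explicit alternation of avalanches and macroscopic bursts. This limit obeys an $s^{-2}$ law without cutoff. Above a coupling threshold independent of the size, we also prove a positive Lyapunov exponent and linear growth of the Kolmogorov complexity of the raster.

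---

Spontaneous cortical activity is organized in avalanches with broadly distributed sizes [1]. The standard reference for such distributions is the critical branching process, whose size exponent is 3/2. Pittorino, Ibáñez-Berganza, di Volo, Vezzani and Burioni [2] found a different behavior in a network with neither noise nor inhibition. They simulated leaky integrate-and-fire (LIF) neurons with disordered in-degrees, coupled by Tsodyks-Uziel-Markram depressing synapses [3]. Over a wide range of couplings the dynamics was chaotic, and the size histogram was compatible with $s^{-\gamma}$, $\gamma\approx2$, followed by a bump. They attributed this to the joint action of chaos and disorder, a picture developed further in [4]. It leaves open why the exponent should be 2, and how a noiseless system acquires a definite avalanche law.

Avalanche laws have been computed exactly for randomly driven networks with static synapses [5,6], where a power law requires a tuned coupling. Depressing synapses relax the tuning [7], and the resulting systems oscillate around their critical point [8,9]. The idea that sweeping a parameter through a critical point gives a power law with a shifted exponent is due to Sornette [10]. Mixtures of branching processes [11] and Poisson processes with a varying rate [12] have been used in a similar way. In these works the randomness or the mixture is an input. On the rigorous side, mean field limits of stochastically spiking neurons with depression are studied in [13], and physical measures of networks driven by a hyperbolic map in [14]. We know of no earlier proof of an avalanche law for the deterministic network of [2].

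In this Letter we derive the exponent 2 from the deterministic dynamics with instantaneous synapses, in two orders of limits: long times at fixed size and strong coupling, and large size at any fixed synaptic strength. The main step is to prove that a burst leaves the neurons near threshold in a fresh random configuration, although no noise ever enters. Synaptic recovery then raises the branching ratio at constant speed, and it also amplifies perturbations.

The Degree based Mean Field model of [2] is

$$
\dot v_i=a-v_i+\frac{gk_i}{N}\sum_{l=1}^N y_l,\qquad
\dot y_i=-\frac{y_i}{\tau_{in}}+ux_iS_i,\qquad
\dot z_i=\frac{y_i}{\tau_{in}}-\frac{z_i}{\tau_R}. \tag{1}
$$

Here $x_i=1-y_i-z_i$ is the available resource, $v_i$ is reset to 0 on reaching 1, and $S_i$ is the spike train. Throughout, $a>1$, $0<u<1$, $\tau_R>0$ and $0<k_-\le k_i\le k_+$. We set

$$
J=\frac{g\tau_{in}}N,\qquad \Lambda=\frac{Ju}{(a-1)\tau_R},\qquad T=\log\frac a{a-1}.
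$$

A spike of neuron $l$ releases a *charge* $Jux_l$, and a charge $q$ advances neuron $i$ by $k_iq$. Letting $\tau_{in}\to0$ at fixed synaptic strength $J$ gives the following event driven map, which we take as the definition of the model.

From a state $(v,x)\in[0,1)^N\times[0,1]^N$, the network is quiet until the *leader* $j$, the neuron with the largest potential, reaches threshold. The waiting time and the state at that moment are

$$
\Delta=\log\frac{a-v_j}{a-1},\qquad
\hat v_i=a-(a-v_i)e^{-\Delta},\qquad
\hat x_i=1-(1-x_i)e^{-\Delta/\tau_R}. \tag{2}
$$

An instantaneous *event* follows. When a charge $q$ has been delivered, the charge released is

$$
F(q)=J\sum_i\hat x_i\left[1-(1-u)^{\lfloor\hat v_i+k_iq\rfloor}\right]. \tag{3}
$$

The event stops at $Q=\min\{q\ge0:F(q)\le q\}$, the least fixed point of $F$. Neuron $i$ fires $\nu_i=\lfloor\hat v_i+k_iQ\rfloor$ times, and the new state is

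$$
v_i^+=\hat v_i+k_iQ-\nu_i,\qquad x_i^+=(1-u)^{\nu_i}\hat x_i. \tag{4}
$$

The *size* of the event is $s=\sum_i\nu_i$. Each neuron fires at least once in any time $T$, so after that time $x_i\le1-ue^{-T/\tau_R}$. We assume this bound initially. All proofs are in the Supplemental Material (SM).

*Chaos.* Let $\partial$ denote the derivative with respect to the initial potentials in the direction $k=(k_1,\dots,k_N)$. Let $v^{(n)}$ be the potentials after $n$ events, and $\mathrm{KC}_n$ the Kolmogorov complexity of the list of the first $n$ count vectors $\nu$.

**Theorem 1.** *There are $c>0$ and $J_0\ge2/c$, depending only on $a,u,\tau_R,k_\pm$, with the following property. For $J\ge J_0$, every $N$ and $k$, every allowed $x(0)$ and almost every $v(0)$,*

$$
\liminf_{n\to\infty}\frac1n\log\|\partial v^{(n)}\|\ge\log(cJ),\qquad
\liminf_{n\to\infty}\frac{\mathrm{KC}_n}n\ge\log_2(cJ).
$$

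Since $\Delta\le T$, the Lyapunov exponent per unit time is also positive. The case $N=1$ describes the synchronous state of the homogeneous network, whose chaotic behavior was found in [2].

*Fixed size, strong coupling.* In that synchronous state every event size is a multiple of the network size. Generic disorder, however weak, gives a different histogram. Put

$$
s_*=\frac{\sum_ik_i}{\max_ik_i}\ge\frac{k_-}{k_+}N,\qquad e_N(s)=\exp\left[-\frac{2(s_*-s)^2}N\right].
$$

**Theorem 2.** *Fix $N\ge2$ and rationally independent $k_1,\dots,k_N$. For each $s\ge1$ there are a number $H_N(s)$, independent of $J$, and a function $\varepsilon(J)\to0$ as $J\to\infty$, with the following property. For large $J$, every allowed $x(0)$ and almost every $v(0)$, the fraction $f_n(s)$ of the first $n$ events that have size $s$ satisfies*

$$
\limsup_{n\to\infty}|\Lambda f_n(s)-H_N(s)|\le\varepsilon(J). \tag{5}
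$$

*For $1\le s\le s_*$,*

$$
\frac{1-e_N(s)}{k_+\,s^2}\le H_N(s)\le\frac{1+N^4e_N(s)}{k_-\,s^2}. \tag{6}
$$

*Moreover $\sum_{s_*/2<s\le C_0N}H_N(s)\ge1$, with $C_0$ depending only on $u$ and $k_\pm$.*

Rational independence holds almost surely when the $k_i$ are drawn independently from a density. The corrections in (6) are exponentially small in $N$ up to any fixed fraction, less than 1, of $s_*$. The last statement is the bump: a continued power law would give that range a weight of only $O(1/N)$.

The exponent can be read from one identity. If the branching ratio $m$ of a Poisson branching process is spread uniformly, its size law becomes

$$
\int_0^\infty e^{-ms}\frac{(ms)^{s-1}}{s!}\,dm=\frac1{s^2}. \tag{7}
$$

In the network, a long burst empties the synapses and moves the potentials far along the direction $k$ on the torus. Chaos spreads the length of this displacement, and disorder makes the direction irrational. The potentials therefore become uniformly distributed. The next waiting time has a flat density near zero, and $m$ is proportional to it.

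*Fixed coupling, large size.* In Theorem 2 the events of a given size form a fraction $O(1/J)$ of all events. In a large network strong coupling is not needed. Call an event a *burst* if $s>\sqrt N$ and an *avalanche* otherwise. A *cycle* consists of a burst and the avalanches since the previous burst.

**Theorem 3.** *Fix any $J>0$. Let the $k_i$ have a bounded density $P$ on $[k_-,k_+]$, let the $v_i(0)$ be uniform on $[0,1)$, all independently, and let $x(0)=0$.*

*(i) For each fixed $n$, as $N\to\infty$, the avalanche sizes and the burst sizes divided by $N$ in the first $n$ cycles converge jointly in law to those of the process defined in SM III A. Each limiting cycle has finitely many avalanches and a burst of positive, finite rescaled size.*

*(ii) In the limit process, let $h_r(s)$ be the expected number of avalanches of size $s$ in cycle $r$, given the earlier cycles. There is $c_1>0$, independent of $r$ and of the past, such that*

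$$
\frac{c_1}{s^2}\le h_r(s)\le\frac1{\Lambda k_-s^2}\quad\text{for all }s\ge1,\qquad
\lim_{s\to\infty}s^2h_r(s)=\frac{A_r}\Lambda, \tag{8}
$$

*with $1/k_+\le A_r\le1/k_-$. Almost surely, all limit points of the average number of such avalanches per cycle obey the same two bounds.*

*(iii) After $n$ cycles, with $n$ fixed, $N^{-n}\|\partial v\|$ is bounded away from $0$ and $\infty$ in probability as $N\to\infty$.*

No parameter is tuned. A burst can only start above the critical branching ratio and only stop below it, so every cycle crosses the critical point.

In summary, the chaos, the exponent 2 and the bump reported in [2] can all be derived for instantaneous synapses in the limits stated above. We prove nothing for $\tau_{in}>0$, or for $N\to\infty$ at fixed $g\tau_{in}$, which is the scaling simulated in [2]. The Gaussian disorder used there must be truncated to meet our assumptions. The convergence (5) is not claimed to be uniform in $N$, and the $n$ cycles of Theorem 3 last a time $O(1/N)$. Control of infinite times, uniformly in $N$ at fixed $J$, remains open.

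---

[1] J. M. Beggs and D. Plenz, J. Neurosci. **23**, 11167 (2003).

[2] F. Pittorino, M. Ibáñez-Berganza, M. di Volo, A. Vezzani, and R. Burioni, Phys. Rev. Lett. **118**, 098102 (2017); arXiv:1610.00252.

[3] M. Tsodyks, A. Uziel, and H. Markram, J. Neurosci. **20**, RC50 (2000).

[4] M. Stucchi, F. Pittorino, M. di Volo, A. Vezzani, and R. Burioni, arXiv:2104.03140.

[5] C. W. Eurich, J. M. Herrmann, and U. A. Ernst, Phys. Rev. E **66**, 066137 (2002).

[6] M. Denker and A. Rodrigues, arXiv:1111.5071.

[7] A. Levina, J. M. Herrmann, and T. Geisel, Nat. Phys. **3**, 857 (2007).

[8] J. A. Bonachela and M. A. Muñoz, J. Stat. Mech. P09009 (2009); J. A. Bonachela, S. de Franciscis, J. J. Torres, and M. A. Muñoz, J. Stat. Mech. P02015 (2010).

[9] O. Kinouchi, L. Brochini, A. A. Costa, J. G. F. Campos, and M. Copelli, arXiv:1803.05537.

[10] D. Sornette, J. Phys. I France **4**, 209 (1994).

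[11] F. Ren and L. Feng, arXiv:2606.10384.

[12] V. Priesemann and O. Shriki, PLoS Comput. Biol. **14**, e1006081 (2018).

[13] Q. Cormier, E. Löcherbach, and V. Schmutz, arXiv:2607.16017.

[14] M. Tanzi and L.-S. Young, arXiv:2105.03339.

[15] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes* (Wiley, New York, 1967).

[16] U. Feige, SIAM J. Comput. **35**, 964 (2006).

[17] N. Chernov and D. Dolgopyat, Mem. Amer. Math. Soc. **198**, no. 927 (2009).

---

# Supplemental Material

Norms are maximum norms, and $c,C$ are positive constants that may change from line to line. Besides textbook tools we use two published results.

**Ballot theorem** [15]. Let $W_1,\dots,W_s>0$ have sum $\Sigma$, and place masses $W_2,\dots,W_s$ at independent uniform points of $[0,\Sigma]$. The probability that $W_1$ plus the mass in $[0,q]$ exceeds $q$ for all $q<\Sigma$ is $W_1/\Sigma$.

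**Feige's inequality** [16]. A sum of $s$ independent nonnegative variables, each of mean at most 1, is at most $s+1$ with probability at least $1/13$.

Sections I and II adapt the method of standard pairs and growth estimates [17].

## I. EXPANSION IN THE EVENT DRIVEN MAP

In this section constants depend only on $a,u,\tau_R,k_\pm$. Along the orbits considered, $1-x_i\ge\beta:=ue^{-2T/\tau_R}$. Write $\chi_i=1-(1-u)^{\nu_i}$ and $B=\sum_i\chi_i\ge u$, so that

$$Q=J\sum_i\chi_i\hat x_i.$$

### A. Admissible curves

Fix a small $\epsilon\le k_-/2$. Consider a curve $\alpha\in I\mapsto(v,x)\in[0,1)^N\times[0,1-\beta]^N$ that extends analytically to the closure of the interval $I$. We call it *admissible* if

$$\|v'-k\|,\ \|x'\|,\ \|v''\|,\ \|x''\|\le\epsilon .$$

Its *length* $|I|$ is at most $2/k_-$, since $v_i'\ge k_-/2$.

The leader and the counts can change only where two potentials coincide, or where one of finitely many analytic functions $\hat v_i+k_iJ\sum_l\chi_l\hat x_l$ takes an integer value. Each such equation holds identically or at finitely many points. Up to finitely many points, $I$ therefore splits into finitely many maximal open intervals on which $j$ and $\nu$ are constant. We call them *pieces*.

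**Lemma 1.** *For $J\ge J_0$, on each piece*

$$
cJB\le-Q'\le CJB,\qquad |Q''|\le C|Q'|,\qquad \|\hat v'\|+\|\hat x'\|\le C. \tag{S1}
$$

*The image of the piece, parametrized by $Q$, is admissible, even with $\epsilon$ replaced by $C/J$.*

*Proof.* By (2), $\Delta'=-v_j'/(a-v_j)$, so $c\le-\Delta'\le C$ and $|\Delta''|\le C$. The first two derivatives of $\hat v$ and $\hat x$ are then bounded. If $\epsilon$ is small,

$$\hat x_i'=e^{-\Delta/\tau_R}\left[x_i'+(1-x_i)\Delta'/\tau_R\right]\le-c .$$

Summing with weights $J\chi_i$ gives (S1). On the image,

$$\frac{dv^+}{dQ}-k=\frac{\hat v'}{Q'},\qquad \frac{dx_i^+}{dQ}=(1-u)^{\nu_i}\frac{\hat x_i'}{Q'}.$$

These are $O(1/J)$, and by (S1) their $Q$-derivatives are $O(1/J^2)$. ∎

### B. Lyapunov exponent and Kolmogorov complexity

Fix $x(0)$ and a segment of initial potentials parallel to $k$. It is admissible. All but countably many of its points lie inside a piece at every step. At those points Lemma 1 gives $\|\partial v^{(n)}\|\ge(k_-/2)(cJ)^n$.

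Now take two points of the segment with the same first $n$ count vectors. Suppose that at some earlier step their difference is $(\alpha k+\rho,\xi)$ with $\|\rho\|,\|\xi\|\le\epsilon|\alpha|$, as it is initially. The straight segment joining them is admissible and has length $|\alpha|$.

Apply (2) and (4) along it, with $\nu$ frozen at the common value and $Q=J\sum_i\chi_i\hat x_i$. The result is continuous, and the proof of (S1) applies between changes of leader. Integrating, the next difference has the same form, with $|\alpha^+|\ge cJ|\alpha|$ and $\|\rho^+\|,\|\xi^+\|\le C|\alpha|\le\epsilon|\alpha^+|$.

Since admissible lengths are bounded, the initial points with a given list of $n$ count vectors form a set of diameter at most $C(cJ)^{-n}$. At most $2^{m+1}$ lists have complexity at most $m$. Hence the set where $\mathrm{KC}_n\le n\log_2(cJ)-2\log_2n$ has length $O(n^{-2})$. The Borel–Cantelli lemma, and Fubini's theorem over the segments, prove Theorem 1. ∎

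## II. FIXED SIZE, STRONG COUPLING

### A. The limiting histogram

For $U\in[0,1)^{N-1}$ and $\omega>0$, let $s_j(U,\omega)$ be the size of the event that starts from

$$\hat v_j=1,\qquad \hat v_i=U_i\ \ (i\ne j),\qquad Ju\hat x_i=\omega\ \text{ for all }i.$$

It does not depend on $J$. For fixed $s$ define

$$
\psi_j(U)=\big|\{\omega:s_j(U,\omega)=s\}\big|,\qquad H_N(s)=\sum_j\int\psi_j(U)\,dU .
$$

Since $s\ge\nu_j>k_jQ\ge k_-\omega$, only $\omega\le s/k_-$ contributes.

Let $q_0=1/\max_ik_i$. For $q\le q_0$, let $M(q)$ be a sum of independent Bernoulli variables with parameters $k_1q,\dots,k_Nq$, and let $M_j(q)$ omit the $j$th term. The mean of $M(q_0)$ is $s_*$. Hoeffding's inequality gives $\mathbb P(M(q_0)\le s)\le e_N(s)$ for $s\le s_*$.

First let $s\omega<q_0$. An event of size $s$ has $Q\le s\omega$, so no neuron fires twice and $Q=s\omega$. The size is $s$ exactly when $s-1$ of the points $(1-U_i)/k_i$ lie in $[0,s\omega]$ and $F(q)>q$ for all $q<s\omega$. Given the first condition, these points are independent and uniform, so the second has probability $1/s$ by the ballot theorem. With $q=s\omega$, this range contributes $a_s/s^2$ to $H_N(s)$, where

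$$a_s=\sum_j\int_0^{q_0}\mathbb P(M_j(q)=s-1)\,dq .$$

Because $\frac d{dq}\mathbb P(M(q)\ge s)=\sum_jk_j\mathbb P(M_j(q)=s-1)$, we obtain

$$\frac{1-e_N(s)}{k_+}\le a_s\le\frac1{k_-}.$$

Next let $s\omega\ge q_0$. An event of size $s$ then has $Q\ge q_0$, since otherwise no neuron fires twice and $Q=s\omega$, a contradiction. So at most $s-1$ of the points $(1-U_i)/k_i$ lie in $[0,q_0]$. This has probability at most $\mathbb P(M(q_0)\le s)$. The range therefore contributes at most $Ns\,e_N(s)/k_-$. As $s\le N$, (6) follows.

Finally, $Q\le N\omega/u$ gives $s_j(U,\omega)\le N+N^2k_+\omega/u$. Hence

$$\sum_{s\le C_0N}H_N(s)\ge(C_0-1)u/k_+ .$$

By (6), the sum over $s\le s_*/2$ is bounded in terms of $k_\pm$ alone. A large $C_0$ gives the last statement of Theorem 2.

It remains to prove (5). In the rest of this section constants may depend on $N$, $k$ and $s$, the coupling $J$ is large, and curves are admissible with $\epsilon=C/J$.

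### B. Lengths of the pieces

**Lemma 2.** *A subinterval $I'$ of such a curve meets at most $C(J|I'|+\log J)$ pieces.*

*Proof.* The $k_i$ are distinct, so each $v_i-v_l$ is strictly monotone and the leader changes at most $N-1$ times. Fix the leader $j$. The count vector is obtained by iterating the monotone map

$$\nu\mapsto\Big(\big\lfloor\hat v_i+k_iJ\textstyle\sum_l\chi_l\hat x_l\big\rfloor\Big)_i$$

from the $j$th unit vector. For $\nu\neq0$, the arguments of the floors have $\alpha$-derivative at most $C-cJ<0$. Hence every $\nu_i$ is nondecreasing as $\alpha$ decreases.

Choose $\nu_0=O(\log J)$ with $(1-u)^{\nu_0}\le J^{-3}$. At most $N\nu_0$ cuts increase a count that is below $\nu_0$. On an interval $I''$ between such cuts, $Q$ is within $O(J^{-2})$ of a function with derivative $O(J)$. Each count therefore varies by at most $C(J|I''|+1)$ there. Summing proves the bound. ∎

Put the uniform probability on an initial segment parallel to $k$. Let $\mathcal P_n$ be its partition according to the pieces visited in the first $n$ events. Let $X_n$ be the state after $n$ events, and $\ell_n$ the length of the image curve containing it.

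Under one event, a parameter density $\rho$ becomes proportional to $\rho/|Q'|$. By (S1), the bound $|(\log\rho)'|\le C/J$ is preserved. Given $\mathcal P_n$, the parameter of $X_n$ thus has density

$$\rho=\frac{1+O(1/J)}{\ell_n}. \tag{S2}$$

A piece whose image has length $\ell'$ has conditional probability at most $C\ell'/(J\ell_n)$. Lemma 2 then gives

$$\mathbb E[\ell_{n+1}^{-1}\mid\mathcal P_n]\le C+\frac{C\log J}J\,\ell_n^{-1}.$$

Iterating, for large $J$,

$$\mathbb E[\ell_{n+m}^{-1}\mid\mathcal P_n]\le C+2^{-m}\ell_n^{-1}. \tag{S3}$$

### C. Equidistribution after one event

Let $\Omega_s$ be the set of states whose next event has size $s$. On a curve $I$, let $I_s$ be the set of parameters that one event maps into $\Omega_s$.

**Lemma 3.** *As $J\to\infty$, $\Lambda|I_s|-H_N(s)|I|\to0$, uniformly over the curves.*

*Proof.* In any event $s>k_-Q\ge k_-Ju\hat x_j\ge cJ\Delta$. Hence

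$$\Omega_s\subset\{\max_iv_i\ge1-C/J\}.$$

On an image curve this set has length $O(1/J)$, and its preimage in the piece has length $O(1/J^2)$. By Lemma 2, every subinterval satisfies

$$|I_s\cap I'|\le C\left(|I'|/J+J^{-2}\log J\right). \tag{S4}$$

Fix a small $\eta$ and a large $D$. Remove the interval where $\Delta<\eta$, which has length $O(\eta)$. Divide the rest into blocks of length $D/J$ with a constant leader, leaving at most $N$ shorter intervals. By (S4), the parts left out contribute $O(\eta)+o(1)$ to $\Lambda|I_s|$.

On a block $Q\ge c\eta J$, so all the factors $(1-u)^{\nu_i}$ are exponentially small in $J$. With $Q_0=J\sum_i\hat x_i$,

$$x^+=O(J^{-3}),\qquad v^+=\hat v+kQ_0+O(J^{-3})\pmod1 .$$

As in (S1), $Q_0$ ranges over an interval of length $\lambda\in[cD,CD]$, and $Q_0'$ is constant up to a factor $1+O(D/J)$. As a function of $Q_0$, the curve $\hat v+kQ_0$ is within $O(D/J)$, in $C^1$, of a straight segment with velocity $k$.

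Points of $I_s$ occur only within $Q_0$-distance $O(1/J)$ of an end of the block or of a crossing of a face $v_j\in\mathbb Z$. Consider a crossing whose other coordinates $U$ lie in $[\eta,1-\eta]^{N-1}$. Just before it, write $1-v_j^+=\omega/\Lambda$. By (2), the following event starts with leader $j$, with the other potentials equal to $U+o(1)$, and with $Ju\hat x_i=\omega+o(1)$.

Whether this event has size $s$ is decided by finitely many comparisons of $\hat v_i+k_iJ\sum_l\chi_l\hat x_l$ with integers, for $1\le\sum_l\nu_l\le s$. Up to $o(1)$, these quantities are affine in $(U,\omega)$, with $\omega$-slope at least $k_-$. The errors therefore affect a set of $\omega$ of measure $o(1)$. The same argument shows that $\psi_j$ is Lipschitz on $[0,1)^{N-1}$. The crossing thus contributes the $Q_0$-length

$$\frac{\psi_j(U)+o(1)}{\Lambda k_j}.$$

Every other crossing, and each end, contributes $O(1/J)$.

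The straight segment crosses face $j$ at $k_j\lambda+O(1)$ points. They form an orbit of the rotation by $(k_i/k_j)_{i\neq j}$. By rational independence and Weyl's theorem, they equidistribute as $D\to\infty$, uniformly in the starting point. The fraction of the block occupied by $I_s$ is therefore

$$\Lambda^{-1}\left[H_N(s)+O(\eta)+o_D(1)+o_J(1)\right].$$

Sum over the blocks. Then let $J\to\infty$, $D\to\infty$ and $\eta\to0$, in this order. ∎

### D. Time averages

Let $\varphi_n=\mathbf 1\{X_n\in\Omega_s\}$, which is $\mathcal P_{n+1}$-measurable. By Lemma 3 and (S2),

$$|\Lambda\,\mathbb E[\varphi_n\mid\mathcal P_{n-1}]-H_N(s)|\le\varepsilon_J/\ell_{n-1},\qquad\varepsilon_J\to0 .$$

With $m_n=\lfloor\sqrt n\rfloor$, (S3) gives

$$|\Lambda\,\mathbb E[\varphi_n\mid\mathcal P_{n-m_n}]-H_N(s)|\le\varepsilon_J\left(C+2^{1-m_n}\ell_{n-m_n}^{-1}\right).$$

The last term has summable expectation by (S3), so it tends to zero almost surely.

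The variables $\xi_n=\varphi_n-\mathbb E[\varphi_n\mid\mathcal P_{n-m_n}]$ are bounded, and $\mathbb E\,\xi_n\xi_{n'}=0$ when $n'-m_{n'}>n$. Hence the average of the first $n$ of them has second moment $O(n^{-1/2})$. It tends to zero almost surely along the fourth powers, and by boundedness along all integers. This proves (5) with $\varepsilon(J)=C\varepsilon_J$, almost everywhere on each segment. Fubini's theorem completes the proof of Theorem 2. ∎

## III. FIXED COUPLING, LARGE SIZE

### A. The limit process

Let $\bar k=\int kP(k)\,dk$, $P^*(k)=kP(k)/\bar k$, and

$$K(q)=\int k(1-u)^{\lfloor kq\rfloor}P(k)\,dk .$$

The function $K$ is continuous and nonincreasing, and it tends to zero.

Cycle $r$ has two macroscopic variables: the charge $\theta_r$ delivered before it, with $\theta_1=0$, and the rescaled recovery $w_r$ accumulated during it. Given the past, set

$$R_r(k)=\sum_{b<r}w_b(1-u)^{\lfloor k(\theta_r-\theta_b)\rfloor}.$$

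At each point $w$ of a Poisson process of rate $1/\Lambda$ on $(0,\infty)$, grow an independent tree. The root has a type drawn from $P$, and the other individuals have independent types drawn from $P^*$. An individual of type $k$ has a Poisson number of children with mean $\bar k\,[w+R_r(k)]$. The branching ratio is

$$m_r(w)=\int k\,[w+R_r(k)]P(k)\,dk .$$

Let $w_r$ be the first point with an infinite tree. It is finite, and $m_r(w_r)>1$. The trees before it are the avalanches of the cycle. Define

$$G_r(q)=\sum_{b\le r}w_b\int_0^qK(\theta_r-\theta_b+q')\,dq'-q .$$

This function is concave and $C^1$, tends to $-\infty$, and has $G_r'(0)=m_r(w_r)-1>0$. It therefore has a unique positive zero $L_r$. The rescaled burst size is $\bar kL_r$, and $\theta_{r+1}=\theta_r+L_r$. Every cycle starts subcritical, because $m_1(0)=0$ and

$$m_{r+1}(0)-1=G_r'(L_r)<0. \tag{S5}$$

### B. Avalanche size distribution

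Condition on the past and drop the index $r$ from $h$, $R$ and $m$. Let $\sigma(w)=\mathbb P(w_r>w)$. This function is continuous, is at least $e^{-w/\Lambda}$, and equals 1 up to $w_*=(1-m(0))/\bar k$, which is positive by (S5). We have

$$h(s)=\Lambda^{-1}\int_0^\infty\sigma(w)\,\mathbb P_w(\text{size}=s)\,dw .$$

Realize the births as a Poisson process of rate $\bar k$ on a charge axis, with individual $i$ releasing $W_i=w+R(k_i)$. Let the root be individual 1 and put $\Sigma=W_1+\dots+W_s$. The ballot theorem gives

$$\mathbb P_w(\text{size}=s)=\mathbb E^*\left[\frac{\bar k}{k_1}\,\frac{W_1}\Sigma\,e^{-\bar k\Sigma}\frac{(\bar k\Sigma)^{s-1}}{(s-1)!}\right].$$

Under $\mathbb E^*$ all $s$ types are independent with density $P^*$. The factor $\bar k/k_1$ restores the law of the root.

Change variable from $w$ to $\bar k\Sigma$. Let $\Gamma_s$ be an independent sum of $s$ unit exponentials, and put

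$$w^{(s)}=\frac1s\left[\frac{\Gamma_s}{\bar k}-\sum_{i\le s}R(k_i)\right].$$

With $W_i$ and $\Sigma$ evaluated at $w^{(s)}$, we obtain the exact formula

$$\Lambda s^2h(s)=\mathbb E^*\left[\sigma(w^{(s)})\,\frac{sW_1}{k_1\Sigma}\,;\ w^{(s)}>0\right]. \tag{S6}$$

By exchangeability, the right side without the factor $1/k_1$ equals $\pi_s=\mathbb E^*[\sigma(w^{(s)});w^{(s)}>0]$. Thus

$$\pi_s/k_+\le\Lambda s^2h(s)\le1/k_- .$$

The variables $\bar kR(k_i)$ have mean $m(0)<1$. By Feige's inequality, their sum is at most $s+1$ with probability at least $1/13$. Also $p_0=\inf_s\mathbb P(s+1<\Gamma_s<3s)$ is positive, since the terms are positive and tend to $1/2$. When both events occur, $0<w^{(s)}<3/\bar k$. Hence

$$\pi_s\ge\frac{p_0}{13}\,e^{-3/(\Lambda\bar k)},$$

which proves the two bounds in (8).

As $s\to\infty$, the law of large numbers gives $w^{(s)}\to w_*$. The nonnegative variable $(sW_1/\Sigma)\mathbf 1\{w^{(s)}>0\}$ converges to $\bar k[w_*+R(k_1)]$, which has mean 1. Its own mean tends to 1, so the convergence holds in $L^1$. By (S6),

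$$\Lambda s^2h(s)\to A=\int[w_*+R(k)]P(k)\,dk .$$

Since $m(w_*)=1$, we have $1/k_+\le A\le1/k_-$.

Finally, the number of avalanches of size $s$ in a cycle is conditionally dominated by the number of trees of size $s$ on the whole $w$ axis. That number is Poisson with mean at most $1/(\Lambda k_-s^2)$, by the same calculation with $\sigma=1$. The strong law for martingales with uniformly bounded increment variances completes Theorem 3(ii).

### C. Convergence of one cycle

In the finite network put $\phi_i=v_i(0)$ and $W_i=NJux_i$, so a spike releases $W_i/N$. Let $\theta_r$ be the charge delivered before cycle $r$, and let $w_r$ be $NJu/\tau_R$ times its duration. Compute $R_r$, $m_r$, $G_r$ and $L_r$ from these values. Set

$$\delta=N^{-0.48},\qquad\delta'=N^{-0.46}.$$

We use induction on $r$. Once the data of a cycle are known to converge in law, we may discard an event of arbitrarily small probability, determined by those data. On its complement the number and sizes of the avalanches are bounded, and $w_r$, $L_r$, $G_r'(0)$ and $-G_r'(L_r)$ are bounded away from 0 and $\infty$. Constants may depend on this choice. "With high probability" means with probability tending to 1, apart from the discarded events.

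*Counting.* Let $\mu$ be the law of $(\phi_i,k_i)$. With high probability, every triangle $\mathcal T$ in this plane contains

$$N\mu(\mathcal T)+O\left(\sqrt{N\mu(\mathcal T)}\,\log N+\log^2N\right) \tag{S7}$$

of the points. To see this, approximate its three half-planes from inside and outside, with coefficients on a grid of mesh $N^{-2}$, and use Bernstein's inequality and a union bound. Since (S7) is uniform, it applies to polygons with boundedly many sides that are selected by the dynamics.

The elapsed time is $O(1/N)$. After a total charge $\theta$, the potential of neuron $i$ plus its number of spikes is therefore

$$\phi_i+k_i\theta+O(1/N). \tag{S8}$$

*Induction hypothesis.* At the start of cycle $r$, the earlier cycles converge in law, together with $w_b$ for $b<r$ and $\theta_b$ for $b\le r$. Moreover, with high probability the state is *fresh* in the following sense. There is a $\sigma$-field $\mathcal G$ that determines the disorder, the earlier cycles, the resources, a set $\mathcal F$ of neurons, the potentials outside $\mathcal F$, and a number $\lambda=\delta(1+o(1))$. With $p_i=(1-v_i)/k_i$:

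- **(a)** Given $\mathcal G$, the $p_i$ with $i\in\mathcal F$ are independent and uniform on $(0,\lambda]$.
- **(b)** Uniformly over intervals $E$, $\#\{i\in\mathcal F:k_i\in E\}=N\lambda\,[\int_EkP+o(1)]$. Also $W_i=R_r(k_i)+o(1)$ uniformly on $\mathcal F$.
- **(c)** $N\min_{i\notin\mathcal F}p_i\to\infty$ in probability.

For $r=1$, take $\lambda=\delta$ and $\mathcal F=\{i:p_i\le\delta\}$.

*The avalanches.* By (a)–(c), given $\mathcal G$, the points $(d_i,k_i)$ with $d_i=N(1-v_i)$ converge locally to a Poisson process with intensity $P(k)$ on $(0,\infty)\times[k_-,k_+]$.

Suppose that a recovery $w$ has accumulated and a charge $q=O(1/N)$ has been delivered in the cycle. Up to $o(1)$, neuron $(d,k)$ has then fired if

$$d\le w/\Lambda+kNq .$$

When it fires, it releases $[w+R_r(k)+o(1)]/N$. The region in this inequality grows with $w$ and $q$, and the Poisson process outside it is independent of the past. Leaders therefore arrive at rate $1/\Lambda$ in $w$, with type $P$. During an event, spikes arrive at rate $\bar k$ in $Nq$, with type $P^*$. This is the construction of III A.

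In the limit, almost surely all comparisons are strict and no type is a discontinuity of $R_r$. Hence the finite trees, the types of the leaders and the value $w_r$ converge. It remains to show that the event corresponding to the infinite tree is a burst with charge close to $L_r$.

*The burst.* For this event, uniformly for bounded $q$,

$$F(q)-q=G_r(q)+O(N^{-1/2}\log N). \tag{S9}$$

Indeed, cut the $(\phi,k)$ plane along the lines $\phi+k\theta\in\mathbb Z$, for $\theta=\theta_1,\dots,\theta_r,\theta_r+q$. Only $O(\log^2N)$ neurons lie within $O(1/N)$ of these lines. By (S8), the contribution of any other neuron to $NF(q)$ is, up to $O(1/N)$, a bounded function that is constant on each resulting polygon.

For uniform $\phi$, a neuron of type $k$ fires with intensity $k\,d\theta$. A spike at $\theta$ releases $N^{-1}\sum_{b\le r}w_b(1-u)^{\lfloor k(\theta-\theta_b)\rfloor}$. The mean contribution is thus $G_r(q)+q$, and (S7) gives (S9).

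We check that $F(q)>q$ in three ranges.

1. For $q\le\kappa/N$, with $\kappa$ fixed, it follows from convergence to an infinite tree.

2. For $\kappa/N\le q\le\lambda$, every $i\in\mathcal F$ with $p_i\le q$ has fired. Hence
$$NF(q)\ge\sum_{i\in\mathcal F}[w_r+R_r(k_i)-o(1)]\,\mathbf 1\{p_i\le q\}-O(1).$$
For $f=1$ and $f=R_r$, the process $(Nq)^{-1}\sum_{i\in\mathcal F}f(k_i)\mathbf 1\{p_i\le q\}$ is a reverse martingale given $\mathcal G$. It has mean $\int kfP+o(1)$, and variance $O(1/\kappa)$ at $q=\kappa/N$. Since $m_r(w_r)\ge1+c$, Doob's inequality gives $F(q)>q$ throughout this range, except with probability $O(1/\kappa)+o(1)$.

3. For $\lambda\le q\le L_r-CN^{-1/2}\log N$, it follows from (S9), because $G_r(q)\ge c\min(q,L_r-q)$.

Let $\kappa\to\infty$, and use (S9) once more just beyond $L_r$. With high probability,

$$Q=L_r+O(N^{-1/2}\log N). \tag{S10}$$

By (S7), the size is $N\bar kL_r+o(N)$. This proves convergence of cycle $r$.

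### D. The state left by a burst

The end of a burst depends on every neuron, so freshness at that point needs a proof. We show that most neurons that fire near the end can be resampled without changing any earlier event.

The *history* consists of the times, charges and count vectors of the events before burst $r$, together with the time of that burst. It determines $L_r$ and the window $I=[L_r-\delta,L_r+\delta]$.

Let $\hat v$ be the potentials at the start of the burst. Neuron $i$ is *in the window* if $\hat v_i+k_iq_i$ is an integer for some $q_i\in I$. It is *free* if, in addition,

$$\operatorname{dist}\big(k_i(\theta_r+L_r-\theta_b),\mathbb Z\big)>\delta'\qquad\text{for all }b\le r .$$

Consider a configuration for which (S7), (S9) and (S10) hold in the first $r$ cycles. The number of free neurons is of order $N\delta$. The other neurons in the window lie in boundedly many polygons of measure $O(\delta\delta')$, so there are $O(N^{0.06})$ of them.

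*Resampling.* By (S8), a free neuron stays at distance at least $\delta'/2$ from both 0 and 1 during all quiet intervals and avalanches so far. If the history is imposed as an external input, changing $\phi_i$ by $\zeta=O(\delta)$ changes the potential at those times by $\zeta e^{-t}$. Thus $q_i$ is an affine function of $\phi_i$.

Let each free $\phi_i$ vary over the interval, of length $O(\delta)$, on which $q_i\in I$. Keep everything else fixed. This defines a box of initial conditions.

The true history is constant on the box, by induction over the events:

- Quiet intervals and avalanches involve no spike of a free neuron, so they are unchanged.
- In an earlier burst, no free neuron fires within charge $c\delta'$ of either end, so $F$ is unchanged there. In between, $F(q)-q\ge c'\delta'$ by (S9) and (S10), whereas resampling changes $F$ by $O(\delta)=o(\delta')$. The burst ends with the same charge and counts.

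The same argument shows that burst $r$ reaches $I$ throughout the box. On its last stretch, $q\in[L_r-1/(2k_+),L_r-\delta)$, no free neuron fires, since its previous spike is at $q_i-1/k_i$.

The history, the window and the free set are therefore constant on each box. Any two boxes coincide or are disjoint, and their union has high probability. Since the initial law is uniform, conditionally on the box the $q_i$ of the free neurons are independent and uniform on $I$.

*Properties (a) and (b).* Reveal these $q_i$ in increasing order until the burst stops. Let $\mathcal G$ be generated by the box and the revealed values, and let $\mathcal F$ be the set of free neurons with $q_i>Q$.

The charge $Q$ is a stopping time for this procedure. The remaining $q_i$ are thus independent and uniform on $(Q,L_r+\delta]$. After the burst $p_i=q_i-Q$, so (a) holds with $\lambda=L_r+\delta-Q$. By (S10), $\lambda=\delta(1+o(1))$.

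The count in (b) follows from (S7), because the non-free neurons are negligible. By (S8) and the definition of freeness, $i\in\mathcal F$ has fired exactly $\lfloor k_i(\theta_{r+1}-\theta_b)\rfloor$ times since the start of cycle $b$, always in bursts. Hence $W_i=R_{r+1}(k_i)+O(1/N)$.

*Property (c).* Fix $\kappa$. A neuron outside $\mathcal F$ with $p_i\le\kappa/N$ must be a non-free neuron in the window. Its crossing point $z=q_i$ is determined by the box, and $z-\kappa/N\le Q<z$. By (S10), $z$ lies in the middle half of $I$. By (S7), only $O(\log^2N)$ crossing points lie between $Q$ and $z$. Since $F(Q)=Q$, this implies

$$|NF(z)-Nz|\le\log^3N. \tag{S11}$$

Given the box, $NF(z)$ is a constant plus a sum of order $N\delta$ independent terms $\tilde W_l\mathbf 1\{q_l\le z\}$, one for each free neuron. Here $\tilde W_l/N$ is the charge released at $q_l$, and it is determined by the box. We have $c\le\tilde W_l\le C$, since $w_r\ge c$, $u<1$ and each neuron has fired boundedly often. The indicators have means in $[1/4,3/4]$.

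By the Berry–Esseen theorem, (S11) has conditional probability

$$O\big((N\delta)^{-1/2}\log^3N\big)=O(N^{-0.26}\log^3N).$$

There are $O(N^{0.06})$ candidates $z$, so the total probability tends to zero. This proves (c), closes the induction, and proves Theorem 3(i).

### E. Growth of perturbations

The derivative $\partial$ exists almost surely, by the analyticity argument of I A applied in the original parameter. Suppose that at the start of a cycle

$$\partial v=\alpha k+O(|\alpha|/N),\qquad\partial x=O(|\alpha|/N).$$

Initially this holds with $\alpha=1$. Let the events of the cycle have times $t_e$, measured from its start, charges $Q_e$, sizes $s_e$ and leaders $j_e$. Put $\alpha_e=\alpha+\sum_{f<e}\partial Q_f$.

A neuron that starts the cycle at $v_i$ and has not yet fired has potential

$$a-(a-v_i)e^{-t}+k_i\sum_{t_f<t}Q_fe^{-(t-t_f)} .$$

Differentiate the threshold condition for the leader. Since the times and the avalanche charges are $O(1/N)$,

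$$(a-1)\,\partial t_e=-k_{j_e}\alpha_e+O(|\alpha|/N).$$

Neurons that have not yet fired have $\partial\hat x_i=\partial t_e/\tau_R+O(|\alpha|/N)$. An avalanche therefore gives

$$\alpha_{e+1}=(1-\Lambda s_ek_{j_e})\,\alpha_e+O(|\alpha|/N).$$

In the limit there are finitely many such factors. Almost surely none vanishes, because the types have a density.

In the burst, $B=\sum_i\chi_i$ is of order $N$, and

$$\partial Q=\frac{JB}{\tau_R}\,\partial t_e+O(|\alpha|)$$

is of order $N|\alpha|$. Meanwhile $\partial\hat v$ and $\partial\hat x$ are $O(|\alpha|)$. By (4), the hypothesis holds for the next cycle with $\alpha$ replaced by $\partial Q$. Induction proves Theorem 3(iii). ∎
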